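# Empirical likelihood ratio test on quantiles under a density ratio model with many unbalanced samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density ratio model (DRM) lets many related samples contribute to inference on the quantiles of a few populations. The empirical likelihood ratio test (ELRT) for these quantiles is known to have a chi-square limit when the number of samples is fixed and their sizes are of the same order. We remove both restrictions. With $m+1$ samples and $n$ observations, the null distribution is governed by $\kappa_n=(m+1)\sqrt N/n$, where $N$ is an effective sample size determined by the hypothesis. Under regularity conditions, the limit is chi-square when $\kappa_n\to0$. When $\kappa_n$ is bounded, we obtain a noncentral chi-square approximation with an explicit noncentrality, and we give a correction that restores the central limit. The threshold is exact for normal data. With a quadratic basis and equal sample sizes, the test of one or two quantiles is valid for any number of samples. The test of the four quintiles is valid if and only if $m=o(\sqrt n)$.

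## 1 Introduction

Independent samples are drawn from distributions $G_0,\dots,G_m$. These distributions follow the density ratio model (DRM) of Anderson (1979) when

$$dG_k=h_k\,dG_0,\qquad h_k(x)=\exp\{\theta_k^\top q(x)\},\tag{1}$$

for a known basis function $q=(1,q_2,\dots,q_d)^\top$ with $d\ge 2$. The vectors $\theta_k$ and the distribution $G_0$ are unknown. Inference is usually based on the empirical likelihood (EL); see Owen (2001), Qin and Zhang (1997), Chen and Liu (2013), and Cai, Chen and Zidek (2017).

Zhang, Zhu and Chen (2021) proved that the ELRT statistic for $l$ quantiles converges to $\chi^2_l$ when $m$ is fixed and every sample proportion has a positive limit. Yuan, Li and Wu (2021) allowed general estimating equations for two samples of comparable size. Zhuang, Yang and Chen (2025) justified the bootstrap, again for a fixed number of comparable samples. Vanishing sample proportions have been studied for estimation: Zhang and Chen (2023) treat quantiles, and Ma, Zhuang and Liu (2026) treat a transport functional. To our knowledge, the ELRT on quantiles has not been studied with vanishing proportions or with growing $m$. Yet pooling is most attractive in these designs, as in small area estimation (Chen and Liu, 2019).

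When $m$ grows, the $\theta_k$ are incidental parameters in the sense of Neyman and Scott (1948). In parametric models they cause a bias of order $m/n$, and the resulting thresholds and plug-in corrections are well known (Li, Lindsay and Waterman, 2003; Sartori, 2003; Hahn and Newey, 2004). We take that viewpoint from this literature. Its theorems do not apply here, because the common parameter $G_0$ is infinite-dimensional and different contrasts of the tested quantiles are estimated at different rates.

This paper finds the null distribution of the ELRT for growing $m$ and unbalanced samples, and it locates the point at which the chi-square limit fails. The result contains the theorem of Zhang, Zhu and Chen (2021). It concerns the global suprema of the EL, which need not be attained. Section 2 defines the test, and Section 3 states the results. Section 4 shows that the threshold is exact. Appendices A and B contain the proofs.

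## 2 Research problem and proposed approach

Let $x_{k1},\dots,x_{kn_k}$ be the sample from $G_k$, with $n_k\ge1$, $n=\sum_kn_k$ and $\rho_k=n_k/n$. We write $\nu f=\int f\,d\nu$. The number $m$, the sizes $n_k$ and the parameters $\theta_k$ may change with $n$. The basis $q$, the distribution $G_0$, a finite index set $I$ and the tested distributions $G_r$, $r\in I$, stay fixed.

For $r\in I$, take levels $0<\tau_{r1}<\dots<\tau_{rl_r}<1$ and hypothesized quantiles $\xi_{ri}$. Put $l=\sum_{r\in I}l_r$ and $\phi_r(x)=\{\mathbb 1(x\le\xi_{ri})-\tau_{ri}\}_{i\le l_r}$. The null hypothesis is

$$H_0:\quad G_r\phi_r=0,\qquad r\in I .$$

Let $\mathcal M$ be the set of families $Q=(Q_0,\dots,Q_m)$ of probability measures on the $n$ observations that have positive masses and satisfy a DRM with basis $q$. Tied observations count as separate points. The log-EL is $\ell_n(Q)=\sum_{k,j}\log Q_k\{x_{kj}\}$. For $t=(t_r)_{r\in I}\in\mathbb R^l$, define

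$$R_n(t)=2\Big[\sup_{\mathcal M}\ell_n-\sup\{\ell_n(Q):Q\in\mathcal M,\ Q_r\phi_r=t_r,\ r\in I\}\Big],$$

with $\sup\emptyset=-\infty$. The ELRT statistic of Zhang, Zhu and Chen (2021) is $R_n=R_n(0)$. A nonzero $t$ shifts the quantile levels. Our corrected statistic is $R_n(\hat B_n)$, where $\hat B_n$ estimates the bias defined in the next section.

## 3 Asymptotic properties of $R_n$ and related quantities

### 3.1 Variance, bias and effective sample size

Let $\bar G=\sum_k\rho_kG_k$, $w_k=dG_k/d\bar G$ and $D_k=G_k(qq^\top)$. Call an array $v=(v_k)$ of $d$-vectors *centred* if $\sum_k\rho_kv_k=0$. Define

$$Lv=\sum_k\rho_kw_k\,v_k^\top q,\qquad (Jv)_k=\bar G\{w_kq\,(v_k^\top q-Lv)\}.\tag{2}$$

The operator $J$ is a rescaled form of the information matrix of the dual EL in Chen and Liu (2013).

For $r\in I$, put $A_r=G_r(\phi_rq^\top)$ and $\psi_r=\phi_r-A_rD_r^{-1}q$. Stack the functions $w_r\psi_r$ into an $l$-vector $\psi$. Since $G_r(q\psi_r^\top)=0$, the array $G_k(q\psi^\top)$ is centred. Let $\Gamma=(\Gamma_k)$ be the centred solution, column by column, of $(J\Gamma)_k=G_k(q\psi^\top)$. Set $g=\psi+L\Gamma$ and $a_k=g-\Gamma_k^\top q$. By construction,

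$$G_k(a_kq^\top)=0,\qquad \sum_k\rho_kw_ka_k=\psi.\tag{3}$$

The influence of an observation from sample $k$ is

$$f_k=n^{-1}a_k+n_k^{-1}\{\mathbb 1(k=r)A_rD_r^{-1}q\}_{r\in I}.$$

Under $H_0$ we have $G_kf_k=0$. Hence $Z_n=\sum_{k,j}f_k(x_{kj})$ has mean zero and covariance matrix

$$\Sigma_n=\operatorname{diag}\{n_r^{-1}A_rD_r^{-1}A_r^\top\}+n^{-1}\sum_k\rho_kG_k(a_ka_k^\top).\tag{4}$$

Write $|y|_n=(y^\top\Sigma_n^{-1}y)^{1/2}$. The bias and the noncentrality are

$$B_n=-\frac1{2n}\sum_{k=0}^mG_k(a_k\,q^\top D_k^{-1}q),\qquad \Delta_n=|B_n|_n^2.\tag{5}$$

Let $I_1=\{r\in I:\operatorname{rank}A_r=l_r\}$ and $I_2=I\setminus I_1$. For $r\in I_1$, changing $\theta_r$ can move the tested quantiles in every direction, and we set $N_r=n_r$. For $r\in I_2$, some contrast depends to first order only on the common shape of the distributions, and we set $N_r=n$. Finally, let

$$N=\max_{r\in I}N_r,\qquad \kappa_n=\frac{(m+1)\sqrt N}{n},\qquad \varepsilon_n=\frac{1+\kappa_n}{\sqrt N}=\frac1{\sqrt N}+\frac{m+1}n .$$

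### 3.2 Asymptotic properties

**Conditions:**

(i) $n_r\to\infty$ for $r\in I$, and $m/n\to0$. For every $c>0$, $\sum_k\rho_ke^{-cn_k}=O(\varepsilon_n^2)$. If $q$ is bounded, $O(\varepsilon_n^2)$ may be replaced by $o(\varepsilon_n)$.

(ii) $G_0(qq^\top)$ is positive definite, and $\max_k|\theta_k|$ is bounded.

(iii) For some $c_0\in(0,1/2)$, $\bar G(W^2e^{c_0|q|})=O(1)$, where

$$W=\max_kh_k\Big/\min_{\mathcal K}\sum_{k\in\mathcal K}\rho_kh_k$$

and the minimum is over index sets $\mathcal K\supseteq I$ with $\sum_{k\in\mathcal K}\rho_k\ge1-c_0$.

(iv) The components of $h_r\phi_r$, $r\in I_2$, are linearly independent under $G_0$. For each $r\in I_2$, either $\operatorname{rank}A_r=d-1$ or $\liminf\rho_r>0$.

Three remarks explain the scope of these conditions.

1. They cover the setting of Zhang, Zhu and Chen (2021). There $W$ is bounded for small $c_0$, $\kappa_n=O(n^{-1/2})$, and (iii) follows from their exponential moment condition. The linear independence in (iv) follows from the positive definiteness of the matrix $S_{\lambda\lambda}$ on which their proof relies.

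2. The sum in (i) is at most $(m+1)/(cn)$. Its bound is therefore automatic when $N=O\{n/(m+1)\}$, and in particular when $m$ is fixed. It is also automatic when $q$ is bounded and $\kappa_n\to0$. In these cases untested samples may have size one. The bound also holds whenever all the $n_k$ are of the same order.

3. Condition (iii) asks that the pooled data cover the tails of every population. Given (ii), it holds for all sample sizes if $q$ has a moment generating function that is finite everywhere. For $m=1$, $1\in I$ and $\rho_1\to0$, it follows from the moment condition of Zhang and Chen (2023). Appendix B gives a general criterion.

The first lemma describes the linear term and bounds the bias.

**Lemma 3.1.** *Under $H_0$ and Conditions (i) to (iv), $\Gamma$ is well defined. There are constants $c,C>0$ such that $\Sigma_n\succeq c\operatorname{diag}\{N_r^{-1}\mathbb I_{l_r}\}$, $|B_n|\le C(m+1)/n$ and $\Delta_n\le C\kappa_n^2$. Moreover, $\Sigma_n^{-1/2}Z_n\overset d\to N(0,\mathbb I_l)$.*

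The second lemma compares the likelihood ratio with a quadratic form. It does not require consistent estimation of every $\theta_k$, which is impossible when some samples are very small.

**Lemma 3.2.** *Under $H_0$ and Conditions (i) to (iv), the following hold for each constant $C$, uniformly over $|t|\le C\varepsilon_n$.*

*(a) On the event $R_n(t)\le C$, we have $|Z_n+B_n-t|_n\le R_n(t)^{1/2}+o_p(1+\kappa_n)$.*

*(b) If $\kappa_n=O(1)$, then $R_n(t)=|Z_n+B_n-t|_n^2+o_p(1)$.*

These lemmas lead to the main result, in which $\chi^2_l(\Delta)$ denotes a noncentral chi-square variable.

**Theorem 3.3.** *Assume $H_0$ and Conditions (i) to (iv).*

*(a) If $\kappa_n\to0$, then $R_n\overset d\to\chi^2_l$.*

*(b) If $\kappa_n=O(1)$, then*

$$\sup_x\big|\Pr(R_n\le x)-\Pr\{\chi^2_l(\Delta_n)\le x\}\big|\to0 .$$

*In this case $R_n\overset d\to\chi_l^2$ if and only if $\Delta_n\to0$.*

*(c) Suppose $\liminf\Delta_n/\kappa_n^2>0$. Then $R_n\overset d\to\chi^2_l$ if and only if $\kappa_n\to0$. If $\kappa_n\to\infty$, then $R_n\to\infty$ in probability.*

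For the usual bases, $N$ is found by counting quantiles. Call $q$ a *Chebyshev basis* if it is continuous on an interval carrying $G_0$ and every $b^\top q$ with $b\neq0$ has at most $d-1$ zeros there. Both $(1,x,x^2)^\top$ and $(1,x,\log x)^\top$ qualify.

**Corollary 3.4.** *Assume $H_0$ and Conditions (ii) and (iii). Let $G_0$ be continuous and $q$ a Chebyshev basis. Then $\operatorname{rank}A_r=\min(l_r,d-1)$. If, for each $r\in I$,*

$$l_r\le d-1,\qquad n_r\to\infty,\qquad n_r=O\{n/(m+1)\},$$

*then $R_n\overset d\to\chi^2_l$, however fast $m$ grows.*

At the threshold, the bias can be removed. Let $\hat B_n$ be (5) computed with the unconstrained maximum EL estimators in place of $G_0,\dots,G_m$.

**Theorem 3.5.** *Assume $H_0$, Conditions (i) to (iv), $\kappa_n=O(1)$ and $\min_kn_k/\log(m+2)\to\infty$. Then $\hat B_n$ exists with probability tending to one, and $R_n(\hat B_n)\overset d\to\chi^2_l$.*

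Inverting either test gives a confidence region for the quantiles. Its asymptotic coverage is nominal whenever the corresponding limit is central.

## 4 Data from normal distributions

The threshold is attained even in a very simple model.

**Proposition 4.1.** *Let $q=(1,x,x^2)^\top$, $I=\{0\}$ and $G_k=N(0,1)$ for all $k$. Assume $H_0$ and Condition (i). Suppose that either $l\ge4$, or $l\le2$ and some $\xi_{0i}\notin\{0,\pm\sqrt3\}$. Then $R_n\overset d\to\chi^2_l$ if and only if $\kappa_n\to0$. If $\kappa_n\to\infty$, the type I error tends to one.*

Here $N=n_0$ when $l\le2$, and $N=n$ when $l\ge3$. Both of the following designs satisfy Condition (i).

First, let all samples have the same size $n_0\to\infty$. For one or two quantiles, $\kappa_n=n_0^{-1/2}$, so any $m$ is allowed. For the four quintiles, $\kappa_n^2=(m+1)/n_0$. The chi-square limit then holds exactly when $m=o(n_0)$, that is, $m=o(\sqrt n)$.

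Second, let $n_1=\dots=n_m\to\infty$ and $n_0\to\infty$ with $n_0\le mn_1$, and test the 20th percentile of $G_0$. Then $\kappa_n\asymp\sqrt{n_0}/n_1$, and the chi-square limit holds exactly when $n_0=o(n_1^2)$. Thus pooling a large sample with many small ones can invalidate the test even though the DRM is correct.

## Appendix A: Proofs of the main results

Constants $c,C>0$ do not depend on $n$ or $k$. Let $\mathbb P_n$ be the pooled empirical measure, $\bar q_k$ the mean of $q$ in sample $k$, $\mu_k=G_kq$ and $\zeta_k=\bar q_k-\mu_k$. Note that $\mu_k^\top D_k^{-1}q=1$ and $A_rD_r^{-1}\mu_r=0$.

Put $w=\max_kw_k\ge1$, $\delta=c_0/8$ and $\mathcal E=e^{\delta|q|}$. Conditions (ii) and (iii) give

$$e^{-C|q|}\le w_k\le w\le W\le Ce^{C|q|},\qquad \bar G(W^2\mathcal E^8)\le C,\qquad \mathbb P_n(W^2\mathcal E^8)=O_p(1).\tag{6}$$

Hence $G_k\mathcal E^8\le C$ and $c\mathbb I\preceq D_k\preceq C\mathbb I$. For a large fixed $K_0$, the inequality

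$$P\{qq^\top\mathbb 1(|q|\le K_0)\}\succeq c\mathbb I\tag{7}$$

holds for $P=\bar G$, and with probability tending to one for $P=\mathbb P_n$.

We use $|q|^je^{o(1)|q|}\le C\mathcal E$ without comment. *By truncation* means the following argument. Split an integral at $|q|=K$, use a spare factor $\mathcal E$ to gain $e^{-\delta K}$ in the outer part, and let $n\to\infty$ before $K\to\infty$. On the inner part, $W$ is bounded.

For arrays, write $\langle u,v\rangle=\sum_k\rho_ku_k^\top v_k$, $\|v\|_p^p=\sum_k\rho_k|v_k|^p$ and $\|v\|_\infty=\max_k|v_k|$. For signed measures, write $\|\nu\|_w=\int w\mathcal E^2\,d|\nu|$.

### A.1 Proof of Lemma 3.1

We first invert $J$ with bounds that do not depend on $m$ or on the $\rho_k$.

**Lemma A.1.** *Suppose $\sum_{k\in\mathcal K}\rho_k\ge1/2$, $\omega_k\ge e^{-C|q|}$, $\sum_{k\in\mathcal K}\rho_k\omega_k=1$, and $P$ satisfies (7). Define $J$ on arrays indexed by $\mathcal K$ as in (2), with $(\omega_k,P)$ in place of $(w_k,\bar G)$. Then $J$ is self-adjoint, its values are centred, and $\langle v,Jv\rangle\ge c\|v\|_2^2$ for centred $v$. If also $P(\max_k\omega_k^2|q|^2)\le C$, then $\|v\|_p\le C\|Jv\|_p$ for centred $v$ and $p=1,2,\infty$.*

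*Proof.* We have $(Jv)_k=\sum_j\rho_jP(\omega_j\omega_kqq^\top)(v_k-v_j)$. This gives the first two assertions. For centred $v$, it also gives

$$\langle v,Jv\rangle=\tfrac12\sum_{j,k}\rho_j\rho_kP[\omega_j\omega_k\{(v_j-v_k)^\top q\}^2]\ge c\|v\|_2^2 ,$$

which settles $p=2$.

Next, $P(\omega_kqq^\top)v_k=(Jv)_k+P(\omega_kq\,Lv)$ and $|Lv|\le\max_j\omega_j\,|q|\,\|v\|_1$. Therefore $\|v\|_\infty\le C(\|Jv\|_\infty+\|v\|_2)\le C\|Jv\|_\infty$.

Finally, let $z$ be the centred version of the array $v_k/|v_k|$, with $0/0=0$. Then $\|v\|_1=\langle v,z\rangle=\langle Jv,J^{-1}z\rangle\le C\|Jv\|_1$. ∎

Since $|\psi|\le Cw|q|$, Lemma A.1 and (6) show that $\Gamma$ exists and $\|\Gamma\|_\infty\le C$. Thus $|g|+|a_k|\le Cw|q|$ and $|B_n|\le C(m+1)/n$.

By (3), (4) and Jensen's inequality, for $\lambda=(\lambda_r)\in\mathbb R^l$,

$$n\lambda^\top\Sigma_n\lambda\ge\sum_r\lambda_r^\top A_rD_r^{-1}A_r^\top\lambda_r+\Big(G_0\Big|\sum_rh_r\lambda_r^\top\psi_r\Big|\Big)^2 .$$

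The right side does not depend on $n$. If it vanishes, then $A_r^\top\lambda_r=0$ for all $r$. This forces $\lambda_r=0$ on $I_1$ and $\lambda_r^\top\psi_r=\lambda_r^\top\phi_r$ on $I_2$, so $\lambda=0$ by (iv). Compactness of the unit sphere now gives $\Sigma_n\succeq c\,\mathbb I/n$.

Also, (4) gives $\lambda^\top\Sigma_n\lambda\ge c|A_r^\top\lambda_r|^2/n_r$, which is at least $c|\lambda_r|^2/n_r$ when $r\in I_1$. The stated lower bound on $\Sigma_n$ follows. So do the bounds

$$|y|_n\le C\sum_r\sqrt{N_r}\,|y_r|,\qquad |(A_rb_r)_{r\in I}|_n\le C\sum_r\sqrt{n_r}\,|b_r| .\tag{8}$$

In particular, $\Delta_n\le C\kappa_n^2$.

Put $\tilde f_k=\Sigma_n^{-1/2}f_k$ and $\tilde g=n^{-1}\Sigma_n^{-1/2}g$. Let $\beta_k=n_k^{-1/2}$ for $k\in I$ and $\beta_k=n^{-1/2}$ otherwise. By (8),

$$\tilde f_k=\tilde g+U_kq,\qquad |\tilde g|\le Cn^{-1/2}w|q|,\qquad |U_k|\le C\beta_k,\qquad \sum_kn_k\beta_k^2\le C,\tag{9}$$

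for nonrandom matrices $U_k$. Hence $\sum_kn_kG_k(|\tilde f_k|^2\mathcal E)\le C$, and $\max_k|\tilde f_k|\to0$ uniformly on $\{|q|\le K\}$. Lindeberg's condition follows by truncation. ∎

### A.2 Preliminary reductions

**Existence of a maximizer.** For $0<\gamma\le n^{-2}$, define

$$\ell_n^\gamma(Q)=(1-\gamma)\ell_n(Q)+\gamma\sum_k\rho_k\sum_x\log Q_k\{x\},$$

where $x$ runs over all $n$ observations. We have $\ell_n^\gamma\le(1-\gamma)\ell_n$, and $\ell_n^\gamma\to\ell_n$ pointwise as $\gamma\downarrow0$. Suprema over any set therefore converge. Hence the statistic $R_n^\gamma(t)$ built from $\ell_n^\gamma$ tends to $R_n(t)$, and it suffices to prove Lemma 3.2 for $R_n^\gamma$, uniformly in $\gamma$. All stochastic orders below are uniform in $\gamma$.

Every $\log Q_k\{x\}$ has a positive coefficient in $\ell_n^\gamma$, and $\mathcal M$ is closed among positive families. So $\ell_n^\gamma$ has a maximizer $\hat G\in\mathcal M$. Its likelihood equations are

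$$\sum_k\rho_k\hat G_k=\mathbb P_n,\qquad \hat G_kq=(1-\gamma)\bar q_k+\gamma\,\mathbb P_nq .\tag{10}$$

For $Q\in\mathcal M$, $\log(d\hat G_k/dQ_k)$ is a function of $x$ common to all $k$, plus a linear form in $q$. Thus (10) gives the standard log-linear identity (cf. Csiszár, 1975)

$$\ell_n^\gamma(\hat G)-\ell_n^\gamma(Q)=\Lambda(Q):=\sum_kn_k\,\mathrm{KL}(\hat G_k\|Q_k),$$

where KL is the Kullback–Leibler divergence. Consequently $R_n^\gamma(t)=2\inf\{\Lambda(Q):Q\in\mathcal M,\ Q_r\phi_r=t_r,\ r\in I\}$.

**Atypical samples.** From now on, let

$$\mathcal K=\{k:|\zeta_k|\le\eta_n,\ n_k\ge1/\eta_n\},\qquad \pi_n=\sum_{k\notin\mathcal K}\rho_k .$$

For a fixed $\eta$ in place of $\eta_n$, Chernoff's inequality gives $\Pr(k\notin\mathcal K)\le Ce^{-c_\eta n_k}$. By (i), we can let $\eta_n\downarrow0$ so slowly that $\Pr(I\subseteq\mathcal K)\to1$ and $\mathbb E\pi_n\le\varepsilon_n^2\log(1/\varepsilon_n)$ eventually. For bounded $q$, we require only $\mathbb E\pi_n=o(\varepsilon_n)$. We work on the event that $I\subseteq\mathcal K$ and $\pi_n\le c_0$.

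By (6), $\mathbb P_n(W\mathcal E^3)^p=O_p(1)$ for some $p>2$. Hölder's inequality, or boundedness when $q$ is bounded, yields

$$\sup\{\nu(W\mathcal E^3):0\le\nu\le\mathbb P_n,\ \nu1\le\pi_n\}=o_p(\varepsilon_n).\tag{11}$$

This applies to $\sum_{k\notin\mathcal K}\rho_k\hat G_k$, and to the part of $\mathbb P_n$ formed by the samples outside $\mathcal K$.

**Coordinates.** By (7), each $Q\in\mathcal M$ has a unique representation

$$Q_k=w_ke^{v_k^\top q}F\qquad(k\in\mathcal K),$$

where $F$ is a measure on the observations, $v$ is centred, and $v_k=0$ for $k\notin\mathcal K$. Put $P_Q=\sum_{k\in\mathcal K}\rho_kQ_k$ and $s_v=\sum_{k\in\mathcal K}\rho_kw_ke^{v_k^\top q}$. Then

$$F=P_Q/s_v,\qquad w/s_v\le We^{\|v\|_\infty|q|}.\tag{12}$$

We linearize $Q_r\phi_r$ at the true distributions, and define

$$T_r(Q)=A_rv_r+F(w_r\phi_r)=A_rD_r^{-1}\{D_rv_r+F(w_rq)\}+F(w_r\psi_r).\tag{13}$$

For $Q=\hat G$, write $(u,\hat F,P)$ for $(v,F,P_Q)$. The measure $\mathbb P_n-P$ is nonnegative with mass $\pi_n$, so $P$ satisfies (7) with probability tending to one.

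**Empirical bounds.** For nonrandom $f$, possibly depending on $n$,

$$\max_k|(\mathbb P_n-\bar G)(w_kf)|=o_p(1)\qquad\text{if }|f|\le Cw\mathcal E^2 .\tag{14}$$

To see this, truncate and write $w_k=e^{\theta_k^\top q}w_0$. On $\{|q|\le K\}$ this function is bounded and Lipschitz in $\theta_k$, so a finite net and Chebyshev's inequality suffice. The same argument handles $w_jw_kf$, uniformly in $j$ and $k$, when $|f|\le C\mathcal E^2$.

For nonrandom $|f|\le C\mathcal E^2$, we also have

$$\sum_{j,k}\rho_j\rho_k|(\mathbb P_n-\bar G)(w_jw_kf)|^2+\sum_k\rho_k|(\mathbb P_n-\bar G)(w_kf)|^2+\sum_{r\in I}|(\mathbb P_n-\bar G)(w_rf)|^2=O_p(n^{-1}).\tag{15}$$

Indeed, $\sum_k\rho_kw_k^2\le w$, so the expectation of the left side is at most $C\bar G(w^2|f|^2)/n$.

### A.3 Expansion of the unconstrained fit

Put $\sigma_r=n_r^{-1/2}+\varepsilon_n$. Since $n_r\le N$, we have $\sqrt{n_r}\,\sigma_r^2=o(1+\kappa_n)$.

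**Lemma A.2.** *Under $H_0$ and Conditions (i) to (iv):*

*(a) $\|u\|_\infty=o_p(1)$.*

*(b) $\|u\|_2^2=O_p(\varepsilon_n)$, $(\mathbb P_n+\bar G)(Lu)^2=O_p(\varepsilon_n^2)$ and $\|\hat F-\mathbb P_n\|_w=O_p(\varepsilon_n)$.*

*(c) $u_r=O_p(\sigma_r)$ for $r\in I$, and $|T(\hat G)-Z_n-B_n|_n=o_p(1+\kappa_n)$.*

*Proof of (a).* For centred arrays on $\mathcal K$, let $\omega_k^v=w_ke^{v_k^\top q}/s_v$ and $\Psi_k(v)=P(\omega_k^vq)$. Differences of values of $\Psi$ are centred. By (10), $\Psi_k(u)=\hat G_kq=\mu_k+o_p(1)$, uniformly on $\mathcal K$. Since $0\le\omega_k^0-w_k\le\pi_nW^2$, (11) and (14) give the same approximation for $\Psi_k(0)$.

The derivative $\Psi'(v)$ is the operator of Lemma A.1 for $(\omega^v,P)$. It is positive definite on centred arrays, so $\Psi$ is injective on them. In the operator norm induced by $\|\cdot\|_\infty$, that lemma gives $\Psi'(0)^{-1}=O_p(1)$. The inequality $|\omega_k^v-\omega_k^0|\le\omega_k^0(e^{2\|v\|_\infty|q|}-1)$ and (6) give $\Psi'(v)-\Psi'(0)=O_p(\|v\|_\infty)$, uniformly for $\|v\|_\infty\le\delta$.

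It follows that $v\mapsto v-\Psi'(0)^{-1}\{\Psi(v)-\Psi(u)\}$ is a contraction of the centred ball of radius

$$2\|\Psi'(0)^{-1}\{\Psi(u)-\Psi(0)\}\|_\infty=o_p(1).$$

Its fixed point equals $u$ by injectivity.

*Proof of (b).* By (a) and (12), $w\hat F\le W\mathcal E\,\mathbb P_n$, and $\hat G_k\le W\mathcal E\,\mathbb P_n$ for $k\in\mathcal K$. Using all indices $k$, define

$$S=\sum_k\rho_kw_ke^{u_k^\top q},\qquad \hat\mu_k=\hat F(w_ke^{u_k^\top q}q).$$

We have $S\hat F-\mathbb P_n=\sum_{k\notin\mathcal K}\rho_k(w_k\hat F-\hat G_k)$ and $\sum_{k\notin\mathcal K}\rho_kw_k\le\pi_nw$. Thus (10) and (11) give

$$|S\hat F-\mathbb P_n|(w\mathcal E^3)=o_p(\varepsilon_n),\qquad \|\hat\mu-\bar q\|_1=o_p(\varepsilon_n).\tag{16}$$

Let $\Upsilon=\sum_k\rho_kw_k(u_k^\top q)^2$, so that $(Lu)^2\le\Upsilon\le w|q|^2\|u\|_2^2$. Taylor's formula gives

$$|S^{-1}-1+Lu|\le C\Upsilon\mathcal E,\qquad |S^{-1}e^{u_k^\top q}-1-u_k^\top q+Lu|\le C\{(u_k^\top q)^2+\Upsilon\}\mathcal E.\tag{17}$$

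The array $V_k=\bar q_k-\mathbb P_n(w_kq)$ is centred. Since $\mathbb E\|\zeta\|_2^2\le C(m+1)/n$, (15) gives $\|V\|_2^2=O_p(\varepsilon_n)$.

In $\hat\mu_k$, replace $\hat F$ by $S^{-1}\mathbb P_n$ using (16), and expand by (17). In the term linear in $u$, replace $\mathbb P_n$ by $\bar G$. By (15), this last step costs $O_p(n^{-1/2}\|u\|_2)=o_p(\varepsilon_n)$ in $\|\cdot\|_1$. We obtain

$$\|Ju-V\|_1=O_p(\|u\|_2^2)+o_p(\varepsilon_n).$$

Pairing with $u$ and using (a) yields $c\|u\|_2^2\le\|u\|_2\|V\|_2+o_p(\|u\|_2^2+\varepsilon_n)$. Hence $\|u\|_2^2=O_p(\varepsilon_n)$. Lemma A.1 with $p=1$ then gives $\|u-J^{-1}V\|_1=O_p(\varepsilon_n)$.

Fix $x$, and let $z$ be the image under $J^{-1}$ of the centred array $\{w_k(x)-1\}q(x)$. Then

$$(LJ^{-1}V)(x)=\langle V,z\rangle=n^{-1}\sum_{k,j}(z_k^\top q-Lz)(x_{kj}).$$

This variable has mean zero and variance at most $\langle z,Jz\rangle/n\le Cw(x)|q(x)|^2/n$. Integrating in $x$ and using $|Lv|\le w|q|\,\|v\|_1$ gives $\bar G(Lu)^2=O_p(\varepsilon_n^2)$. By (15),

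$$(\mathbb P_n-\bar G)(Lu)^2=O_p(n^{-1/2}\|u\|_2^2)=O_p(\varepsilon_n^2).$$

Finally, (16), (17) and the Cauchy–Schwarz inequality give

$$\|\hat F-\mathbb P_n\|_w\le\mathbb P_n\{w\mathcal E^2(|Lu|+C\Upsilon\mathcal E)\}+o_p(\varepsilon_n)=O_p(\varepsilon_n).$$

*Proof of (c).* Parts (a) and (b), together with (14) and truncation, show that for nonrandom $|f|\le Cw\mathcal E^2$,

$$\max_k|(\hat F-\bar G)(w_kf)|+\max_{k\in\mathcal K}|(\hat G_k-G_k)f|=o_p(1).\tag{18}$$

Expanding the second equation of (10) gives, uniformly on $\mathcal K$,

$$\bar q_k=\hat F(w_kq)+\hat F(w_kqq^\top)u_k+O_p(|u_k|^2+n^{-2}).$$

Apply (b), (15) and (18), and use (11) for $k\notin\mathcal K$. This yields $u_r=O_p(\sigma_r)$ and

$$\sum_k\rho_k|u_k-D_k^{-1}\zeta_k|^2=o_p(\varepsilon_n),\qquad D_ru_r+\hat F(w_rq)=\bar q_r+O_p(\sigma_r^2).\tag{19}$$

It remains to expand $\hat F\psi$. By (16),

$$\sum_k\rho_k\hat F(w_ke^{u_k^\top q}a_k)=\hat F(Sg)-\sum_k\rho_k\Gamma_k^\top\hat\mu_k=n^{-1}\sum_{k,j}a_k(x_{kj})+o_p(\varepsilon_n).$$

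Expand the exponentials on the left to second order. The constant term is $\hat F\psi$ by (3). The remainder is $O_p(\|u\|_\infty\|u\|_2^2)=o_p(\varepsilon_n)$.

By (3), the linear term equals

$$(\hat F-\bar G)(g\,Lu)-\sum_k\rho_k\Gamma_k^\top(\hat F-\bar G)(w_kqq^\top)u_k .$$

By (b) and (15), the sum is $O_p(\varepsilon_n\|u\|_2)$. For fixed $K$, the same bound holds for the part of the first integral over $\{|q|\le K\}$. The remaining part is at most

$$Ce^{-\delta K}(\mathbb P_n+\bar G)(W\mathcal E^3|Lu|)=e^{-\delta K}O_p(\varepsilon_n).$$

The linear term is therefore $o_p(\varepsilon_n)$.

By (18) and (19), the quadratic term equals

$$\tfrac12\sum_k\rho_kG_k\{a_k(\zeta_k^\top D_k^{-1}q)^2\}+o_p(\varepsilon_n).$$

Since $\mathbb E\zeta_k\zeta_k^\top=(D_k-\mu_k\mu_k^\top)/n_k$ and $G_ka_k=0$, the leading expression has mean $-B_n$. Its summands are independent, so its variance is at most $C\sum_k\rho_k^2/n_k^2=C(m+1)/n^2=o(\varepsilon_n^2)$. We conclude that

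$$\hat F\psi=n^{-1}\sum_{k,j}a_k(x_{kj})+B_n+o_p(\varepsilon_n).$$

Substituting this and (19) into (13), and applying (8), proves (c). ∎

### A.4 Proof of Lemma 3.2

Steps 1 to 4 hold uniformly over all $Q\in\mathcal M$ with $\Lambda(Q)\le C$. Since $C$ is arbitrary, they also apply when $\Lambda(Q)=O_p(1)$. Write $b=v-u$ and $\nu=F-\hat F$.

**Step 1: localization.** Drop the terms of $\Lambda$ outside $\mathcal K$ and use the chain rule for KL. This gives $\Lambda(Q)\ge nP\log(dP/dP_Q)+n\Phi(b)$, where

$$\Phi(b)=P\Big\{\log\sum_{k\in\mathcal K}\rho_k\omega_k^ue^{b_k^\top q}-\sum_{k\in\mathcal K}\rho_k\omega_k^ub_k^\top q\Big\}\ge0 .$$

The measures $P$ and $P_Q$ have equal mass, so the first term is at least $\sum_x(\sqrt{nP\{x\}}-\sqrt{nP_Q\{x\}})^2$. As $nP\{x\}\le1$, it follows that $\sum_x(nP_Q\{x\}-nP\{x\})^2\le C$. The Cauchy–Schwarz inequality gives $|P_Q-P|(W\mathcal E^3)=O_p(n^{-1/2})$.

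The function $\Phi$ is convex, and it vanishes at zero together with its gradient. Its Hessian is an operator of the form in Lemma A.1. Hence $\Phi(b)\ge c\|b\|_2^2$ when $\|b\|_\infty\le1$. If $\|b\|_\infty>1$, convexity would give $n\Phi(b)\ge n\Phi(b/\|b\|_\infty)\ge c/\eta_n\to\infty$, a contradiction.

Moreover, (12) gives $w|s_v^{-1}-s_u^{-1}|\le CW^2\mathcal E\|b\|_1$ once $\|u\|_\infty$ and $\|v\|_\infty$ are small. Altogether,

$$\sum_kn_k|b_k|^2\le C,\qquad \|b\|_\infty\le C\eta_n^{1/2},\qquad \|\nu\|_w=O_p(n^{-1/2}).\tag{20}$$

**Step 2: linearization.** For $k\in\mathcal K$,

$$Q_k-\hat G_k=w_ke^{v_k^\top q}\nu+(e^{b_k^\top q}-1)\hat G_k.\tag{21}$$

By (18) and (20), $(Q_r-\hat G_r)q=\nu(w_rq)+D_rb_r+o_p(n_r^{-1/2})$. We also have

$$\sum_{k\in\mathcal K}\rho_k(Q_k-\hat G_k)a_k=\nu\psi+o_p(n^{-1/2}).$$

To check this, consider the two terms of (21). The function $\sum_{k\in\mathcal K}\rho_kw_ke^{v_k^\top q}a_k-\psi$ is bounded by $Cw\mathcal E$ and is uniformly $o_p(1)$ on $\{|q|\le K\}$. By truncation, its $\nu$-integral is $o_p(n^{-1/2})$. The second term contributes $o_p(\|b\|_1)$, because $\max_{k\in\mathcal K}|\hat G_k(a_kq^\top)|=o_p(1)$ by (3) and (18).

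In view of (8) and (13),

$$Y(Q):=\sum_{k\in\mathcal K}n_k(Q_k-\hat G_k)\tilde f_k=\Sigma_n^{-1/2}\{T(Q)-T(\hat G)\}+o_p(1).\tag{22}$$

**Step 3: a lower bound on $\Lambda$.** We first note that

$$\sum_{k\in\mathcal K}n_k\hat G_k(\tilde f_k\tilde f_k^\top)=\mathbb I+o_p(1),\qquad \sum_{k\in\mathcal K}n_k|\hat G_k\tilde f_k|^2=o_p(1).\tag{23}$$

Indeed, expand $\tilde f_k$ as in (9). Truncation gives $n(P-\bar G)(\tilde g\tilde g^\top)=o_p(1)$. In every other term, (18) replaces $\hat G_k$ by $G_k$ at a total cost of $o_p(\sum_kn_k\beta_k^2)$. Restoring the indices outside $\mathcal K$ costs $O(\pi_n)$.

By (9), (20) and (21), $\sum_{k\in\mathcal K}n_k|Q_k-\hat G_k|(|\tilde f_k|\mathcal E)=O_p(1)$. In particular, $Y=Y(Q)=O_p(1)$. For fixed $K$, the functions $y_k=Y^\top\tilde f_k\mathbb 1(|q|\le K)$ are uniformly $o_p(1)$. Jensen's inequality gives

$$\mathrm{KL}(\hat G_k\|Q_k)\ge\hat G_k\log(1-y_k)+Q_ky_k=(Q_k-\hat G_k)y_k-\tfrac12\{1+o_p(1)\}\hat G_ky_k^2 .$$

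Multiply by $n_k$, sum over $\mathcal K$ and use (23). The result is $\Lambda(Q)\ge|Y|^2/2-e^{-\delta K}O_p(1)-o_p(1)$. Hence

$$2\Lambda(Q)\ge|Y(Q)|^2-o_p(1).\tag{24}$$

**Step 4: curvature of the constraints.** Let $\Omega_r(Q)=Q_r\phi_r-T_r(Q)$. Lemma A.2 and (20) give $\|F-\mathbb P_n\|_w=O_p(\varepsilon_n)$ and $v_r=O_p(\sigma_r)$. By (15) and Taylor's formula,

$$\Omega_r=O_p(\varepsilon_n|v_r|+|v_r|^2).$$

We claim that, uniformly in $\alpha\in[0,1]$ and $|t|\le C\varepsilon_n$,

$$T(Q)+\alpha\Omega(Q)=t\quad\text{implies}\quad|\Omega(Q)|_n=o_p(1+\kappa_n).\tag{25}$$

If $N_r=O(n_r)$, then $\sqrt{N_r}\,|\Omega_r|=O_p(\sqrt{n_r}\,\sigma_r^2)=o_p(1+\kappa_n)$.

Otherwise $A_r$ has rank $d-1$ by (iv), so its kernel is the first coordinate axis. The first entry of $\mu_r$ is one, so $|v_r|\le C(|A_rv_r|+|\mu_r^\top v_r|)$. The equation in (25) and the identity $Q_r1=1$ show that both terms on the right are $O_p(\varepsilon_n+|v_r|^2)$. Since $v_r=o_p(1)$, we get $v_r=O_p(\varepsilon_n)$. Thus $\sqrt{N_r}\,|\Omega_r|=O_p(\sqrt N\varepsilon_n^2)=o_p(1+\kappa_n)$. Now (8) gives (25).

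Apply (25) with $\alpha=1$ to a feasible $Q$. Together with (22), (24) and Lemma A.2(c), it gives

$$|Z_n+B_n-t|_n\le\{2\Lambda(Q)\}^{1/2}+o_p(1+\kappa_n).$$

Taking the infimum over $Q$ proves part (a).

**Step 5: a feasible family that attains the bound.** Suppose $\kappa_n=O(1)$. Then $\lambda_0=\Sigma_n^{-1/2}\{t-T(\hat G)\}=O_p(1)$. For $|\lambda-\lambda_0|\le1$, define $Q^\lambda\in\mathcal M$ by

$$dQ_k^\lambda\propto\exp(\lambda^\top f_k^*)\,d\hat G_k,\qquad f_k^*=\tilde g\,\mathbb 1(|q|\le K_n)+\mathbb 1(k\in\mathcal K)U_kq .$$

Let $K_n\to\infty$ slowly enough. Then (6) and (9) give $\max_k|f_k^*|\le o(1)|q|$ and $\sum_kn_k\hat G_k(|f_k^*|^2\mathcal E^2)=O_p(1)$. They also give

$$\sum_{k\in\mathcal K}n_k\hat G_k|f_k^*-\tilde f_k|^2+\sum_{k\notin\mathcal K}n_k\hat G_k|f_k^*|^2=o_p(1).$$

Taylor's formula and (23) now show, uniformly in $\lambda$, that

$$\Lambda(Q^\lambda)\le\sum_kn_k\hat G_k(e^{\lambda^\top f_k^*}-1-\lambda^\top f_k^*)=\tfrac12|\lambda|^2+o_p(1)$$

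and

$$Y(Q^\lambda)=\sum_{k\in\mathcal K}n_k\frac{\operatorname{Cov}_{\hat G_k}(\tilde f_k,e^{\lambda^\top f_k^*})}{\hat G_ke^{\lambda^\top f_k^*}}=\lambda+o_p(1).$$

Consider the continuous homotopy

$$\Xi_\alpha(\lambda)=\Sigma_n^{-1/2}\{T(Q^\lambda)+\alpha\Omega(Q^\lambda)-t\},\qquad 0\le\alpha\le1.$$

By (22), $\Xi_0(\lambda)=\lambda-\lambda_0+o_p(1)$ uniformly. With probability tending to one, $\Xi_0$ therefore has Brouwer degree one on the ball $|\lambda-\lambda_0|\le1$.

By (25), every zero of any $\Xi_\alpha$ satisfies $\lambda=\lambda_0+o_p(1)$, so no zero lies on the boundary. Homotopy invariance of the degree gives a zero of $\Xi_1$. The corresponding $Q^\lambda$ is feasible, and so

$$R_n^\gamma(t)\le|\lambda_0|^2+o_p(1)=|Z_n+B_n-t|_n^2+o_p(1).$$

In particular $R_n^\gamma(t)=O_p(1)$, and part (a) supplies the reverse inequality. ∎

### A.5 Proof of Theorem 3.3

If $\kappa_n=O(1)$, then $\Sigma_n^{-1/2}B_n$ is bounded. Along any subsequence on which it converges, Lemmas 3.1 and 3.2(b) give the corresponding noncentral chi-square limit. Pólya's theorem then gives the uniform approximation in (b). Distinct noncentralities give distinct laws, which proves the equivalence in (b). Part (a) follows from $\Delta_n\le C\kappa_n^2$.

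For (c), suppose first that $\kappa_n\to\infty$. On the event $R_n\le C$, Lemma 3.2(a) gives $\Delta_n^{1/2}\le O_p(1)+o_p(\kappa_n)$. This event therefore has probability tending to zero.

If $\kappa_n\not\to0$, pass to a subsequence on which $\kappa_n$ tends to infinity or to a positive constant. The preceding argument or part (b), respectively, rules out the limit $\chi_l^2$. ∎

### A.6 Proof of Theorem 3.5

By a union bound, $\eta_n$ can be chosen so that $\mathcal K=\{0,\dots,m\}$ with probability tending to one. Then $\hat G_k=\hat w_k\mathbb P_n$, where $\hat w_k=w_ke^{u_k^\top q}/S$. The bound $\|u\|_\infty=o_p(1)$ is uniform in $\gamma$. A limit point as $\gamma\downarrow0$ thus belongs to $\mathcal M$ and solves (10) with $\gamma=0$. By the log-linear identity, it is the unique maximizer of $\ell_n$.

For this maximizer, $|\hat w_k-w_k|\le o_p(1)w_k\mathcal E$. By (14) and its version for $w_jw_k$, the plug-in estimators of $D_k$, $A_r$, $G_k(q\psi^\top)$ and $\bar G(w_jw_kqq^\top)$ are consistent, uniformly in $j$ and $k$. Hence $\hat J-J=o_p(1)$ in the operator norm induced by $\|\cdot\|_\infty$.

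Lemma A.1 now gives $\|\hat\Gamma-\Gamma\|_\infty=o_p(1)$, and so $|\hat a_k-a_k|\le o_p(1)w\mathcal E$. Another use of (14) shows that the summands in (5) are estimated with uniform error $o_p(1)$. Thus $\hat B_n-B_n=o_p\{(m+1)/n\}$.

By (8) and Lemma 3.2(b) with $t=\hat B_n$, we have $R_n(\hat B_n)=|Z_n|_n^2+o_p(1)$. Lemma 3.1 completes the proof. ∎

## Appendix B: Verification of the conditions and the examples

**Condition (iii).** Suppose that all $\theta_k$ lie in a compact set $\Theta$. Suppose also that a fixed positive fraction of the observations come from populations with $\theta_k$ in a compact subset $\Theta_0$. Then (iii) holds if $G_0e^{\vartheta^\top q}$ is finite for $\vartheta$ in a neighbourhood of $3\Theta-2\Theta_0$.

To see this, take $c_0$ below half of that fraction, and take finite $\eta$-nets of the two sets. Then

$$W^2\sum_k\rho_kh_k\le Ce^{5\eta|q|}\sum_{\theta,\theta'}e^{(3\theta-2\theta')^\top q},$$

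where $\theta$ and $\theta'$ run over the nets. For small $\eta$ and $c_0$, the right side multiplied by $e^{c_0|q|}$ is $G_0$-integrable.

**Proof of Corollary 3.4.** First let $l_r=d-1$, and suppose $A_rb=0$. The first column of $A_r$ is zero, so we may change the first entry of $b$ to make $G_r(b^\top q)=0$. Then $b^\top q$ integrates to zero over each of the $d$ disjoint intervals cut out by the quantiles. Each interval has positive mass and therefore contains a zero of $b^\top q$. This forces $b=0$, so the rank is $d-1$.

For larger $l_r$, delete rows of $A_r$. For smaller $l_r$, add quantiles, which is possible because $G_r$ is continuous. This proves the rank formula.

Under the remaining assumptions, $I_2$ is empty and $(m+1)/n=O(1/N)$. Conditions (i) and (iv) follow, and $\kappa_n=O(N^{-1/2})$. Theorem 3.3(a) applies. ∎

**Proof of Proposition 4.1.** Conditions (ii) and (iii) are immediate. Condition (iv) holds because $\operatorname{rank}A_0=\min(l,2)$ and the levels are distinct.

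Here $w_k=1$, $\Gamma=0$ and $a_k=\psi_0$. The function $q^\top D_k^{-1}q=1+x^2+(x^2-1)^2/2$ differs from $(x^4-6x^2+3)/2$ by a quadratic polynomial. Both $\psi_0$ and $x^4-6x^2+3$ are orthogonal to quadratics. Let $\varphi$ be the standard normal density. Integration by parts gives

$$B_{n,i}=\frac{m+1}{4n}(\xi_{0i}^3-3\xi_{0i})\varphi(\xi_{0i}).$$

If $l\le2$, then $\Sigma_n\preceq C\mathbb I/n_0$, so $\Delta_n\ge cn_0|B_n|^2\ge c\kappa_n^2$.

If $l\ge4$, the column space of $A_0$ is spanned by $\{\varphi(\xi_{0i})\}_i$ and $\{\xi_{0i}\varphi(\xi_{0i})\}_i$. A cubic cannot agree with a linear function at four points. Hence some fixed $\lambda$ satisfies $A_0^\top\lambda=0$ and $|\lambda^\top B_n|\ge c(m+1)/n$. By (4), $\lambda^\top\Sigma_n\lambda\le C/n$, and therefore

$$\Delta_n\ge\frac{(\lambda^\top B_n)^2}{\lambda^\top\Sigma_n\lambda}\ge c\kappa_n^2 .$$

Theorem 3.3(c) applies in both cases. ∎
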